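# Robust Stutter Covers for Minimal Abstraction and Controller Synthesis with Disturbance

Claude

*Autonomous unpublished manuscript*

## Abstract

An abstraction of a system with disturbance is *exact* if the same next-free formulas of linear temporal logic can be enforced from each concrete state and from its image. Krook, Malik, Mohajerani, and Fabian obtain a finite exact abstraction when the system has a robust stutter bisimulation with finitely many classes. This paper replaces their sufficient condition by a necessary and sufficient one, for deadlock-free systems with finitely many atomic propositions. The tool is a family of overlapping state sets, called a *robust stutter cover*. A closure algorithm, which counts solving one until or weak until problem as a single operation, terminates if and only if a finite exact abstraction exists. It then yields one with the fewest states, and this abstraction preserves the existence of controllers for every stutter-invariant specification, regular or not.

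Termination is proved for all scalar systems $x^+=f(x)+u+w$ with nondecreasing $f$, a compact input interval, a compact disturbance interval of positive length, and propositions given by finitely many intervals. It is also proved for a class of decoupled systems in any dimension. For one linear system the result has eight states, although every robust stutter bisimulation has infinitely many classes.

## 1 Introduction

Formal synthesis computes a controller from a plant model and a specification, often written in *Linear Temporal Logic* (LTL). Physical plants usually have infinitely many states, so synthesis is carried out on a finite *abstraction*. Ideally, a controller exists for the abstraction precisely when one exists for the plant.

Several constructions achieve this by matching behaviour step by step. Alur et al. (1998) introduce alternating simulation and alternating trace containment, and Gleizer et al. (2022) minimise finite systems modulo alternating simulation equivalence. De Alfaro et al. (2001) classify infinite-state games by the termination of symbolic closure procedures, and solve $\omega$-regular games when a game version of trace equivalence has finite index. Wagenmaker and Ozay (2016) use overlapping cells, which can give a finite abstraction where no finite bisimulation exists. Majumdar et al. (2020) use overlapping sets for output feedback. All these constructions distinguish states that need different numbers of steps to do the same thing.

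Step counts are irrelevant for LTL without the next operator ($\mathrm{LTL}_{\setminus\circ}$). Mohajerani et al. (2021) exploit this for deterministic systems, and Krook et al. (2022) for systems with disturbance. The main theorem of Krook et al. says that the same $\mathrm{LTL}_{\setminus\circ}$ formulas can be enforced from *robust stutter bisimilar* states. As shown below, the converse fails, and their quotient can be infinite even when a small exact abstraction exists.

This paper determines when a finite exact abstraction exists and constructs the smallest one. For deadlock-free systems with finitely many propositions, the results are as follows.

- The theorem of Krook et al. is extended from partitions to families of sets that need not be closed under any Boolean operation (Theorem 4).
- A finite family of this kind gives a quotient that preserves all stutter-invariant specifications (Theorem 5).
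- The least such family is finite if and only if a finite exact abstraction exists, and its quotient then has the fewest states (Theorem 6).
- This family is finite for two classes of nonlinear systems with additive box-bounded input and disturbance (Theorem 10).

The idea of closing under predecessor operators without forming Boolean combinations is due to de Alfaro et al. (2001) and also underlies the work of Wagenmaker and Ozay (2016). Here it is combined with the stutter steps of Krook et al. (2022). Complete abstractions of monotone control systems are also studied by Saoud et al. (2026). The example in Section 8 shows that Theorem 10 can be obtained neither from robust stutter bisimulation nor from any abstraction that is exact for full LTL.

Section 2 fixes the notation and Section 3 states the problem. Sections 4–7 present the covers, their quotient, the algorithm, and the concrete controller. Section 8 treats control systems, and Section 9 concludes. Proofs are in the appendices.

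## 2 Preliminaries

### 2.1 Transition systems and controllers

A *transition system* $G=\langle S,\Sigma,\delta,S^\circ,\mathrm{AP},L\rangle$ has states $S$, inputs $\Sigma$, transitions $\delta\subseteq S\times\Sigma\times S$, initial states $S^\circ$, and a labelling $L\colon S\to2^{\mathrm{AP}}$. Write
$$\mathrm{Post}(s,\sigma)=\{t\mid(s,\sigma,t)\in\delta\},\qquad \mathrm{Pre}(X)=\{s\mid\exists\sigma.\ \emptyset\ne\mathrm{Post}(s,\sigma)\subseteq X\}.$$
An input is *enabled* at $s$ if it has a successor there.

**Throughout, AP is finite and every state has an enabled input.** The sets $S$ and $\Sigma$ are arbitrary. Let $\Lambda=L(S)$, and let $S_a=L^{-1}(a)$ for $a\in\Lambda$.

A *controller* is a map $C\colon S^+\to2^\Sigma$ that allows at least one enabled input after every history. It *permits* a finite or infinite sequence $s_0s_1\cdots$ if each $s_{i+1}$ lies in $\mathrm{Post}(s_i,\sigma)$ for some $\sigma\in C(s_0\cdots s_i)$. Infinite permitted sequences are called permitted *paths*.

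The standing assumptions lose nothing in comparison with the theorem of Krook et al. A formula mentions only finitely many propositions, and their deadlock-free controllers exist only for deadlock-free systems.

### 2.2 Specifications

Two infinite words are *stutter equivalent* if they become equal when every maximal block of equal letters is collapsed to one letter. A *specification* is any set $\Phi\subseteq(2^{\mathrm{AP}})^\omega$ closed under stutter equivalence. Every $\mathrm{LTL}_{\setminus\circ}$ formula defines an $\omega$-regular specification (Baier and Katoen, 2008).

A controller *enforces* $\Phi$ from $s$ if $L(\pi)\in\Phi$ for every permitted path $\pi$ from $s$. The set of states from which some controller does so is $\mathcal{EC}_G(\Phi)$, or simply $\mathcal{EC}(\Phi)$.

The same notation is used for formulas over state sets. For disjoint $P,T\subseteq S$, the formula $P\,\mathcal U\,T$ requires a path to reach $T$ and to stay in $P$ before that. The formula $P\,\mathcal W\,T$ also allows it to stay in $P$ forever. The symbol $\mathcal V$ stands for either operator.

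**Proposition 1** (Krook et al., 2022, Props. A.1 and A.2). *The sets $\mathcal{EC}(P\,\mathcal U\,T)$ and $\mathcal{EC}(P\,\mathcal W\,T)$ are the least and greatest fixpoints of $X\mapsto T\cup(P\cap\mathrm{Pre}(X))$. In each case one positional controller, that is, one depending only on the current state, enforces the formula from the whole set.*

For $T\subseteq S\setminus S_a$, define
$$\mathrm{Step}_a^{\mathcal V}(T)=S_a\cap\mathcal{EC}(S_a\,\mathcal V\,T).$$
This is the least fixpoint (for $\mathcal U$) or greatest fixpoint (for $\mathcal W$) of
$$X\mapsto S_a\cap\mathrm{Pre}(X\cup T).\tag{1}$$
It is monotone in $T$. Also, $\mathrm{Step}_a^{\mathcal U}(T)\subseteq\mathrm{Step}_a^{\mathcal W}(T)$ and $\mathrm{Step}_a^{\mathcal U}(\emptyset)=\emptyset$.

### 2.3 Robust stutter bisimulation

A *superblock* of an equivalence relation is a union of classes. A *splitter* is a formula $P\,\mathcal V\,T$, with $P$ a class and $T$ a superblock disjoint from $P$, that can be enforced from some but not all states of $P$. A *robust stutter bisimulation* is a label-preserving equivalence relation without splitters.

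**Proposition 2** (Krook et al., 2022). *There is a coarsest robust stutter bisimulation $\approx$. If an equivalence relation contains $\approx$ and has a splitter $P\,\mathcal V\,T$, then it still contains $\approx$ after $P$ is divided according to membership in $\mathcal{EC}(P\,\mathcal V\,T)$.*

## 3 Controller synthesis by exact abstraction

**Definition 1.** An *exact abstraction* of $G$ is a transition system $\tilde G$ over AP with a map $\alpha\colon S\to\tilde S$ such that $\tilde S^\circ=\alpha(S^\circ)$ and
$$s\in\mathcal{EC}_G(\varphi)\iff\alpha(s)\in\mathcal{EC}_{\tilde G}(\varphi)$$
for all $s\in S$ and all $\mathrm{LTL}_{\setminus\circ}$ formulas $\varphi$. It is *finite* if $\tilde S$ is finite. States $s,t\in S$ are *synthesis equivalent*, written $s\equiv t$, if the same $\mathrm{LTL}_{\setminus\circ}$ formulas can be enforced from both.

The quotient of Krook et al. is exact in this sense. Controllers for different first states can be combined, so a formula can be enforced from all initial states of $G$ if and only if this is possible in an exact abstraction.

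**Minimal Abstraction Problem.** *Whenever $G$ has a finite exact abstraction, construct one with the fewest states, and translate its controllers into controllers for $G$.*

## 4 Robust stutter covers

Partition refinement treats both halves of a split class as possible targets. One half is a set from which some goal *cannot* be enforced, and there may be no specification that requires steering into it. The following definition avoids creating such targets.

**Definition 2.** A *robust stutter cover*, or *cover*, is a family $\mathcal F=(\mathcal F_a)_{a\in\Lambda}$ with $\mathcal F_a\subseteq2^{S_a}$ such that, for every $a$:

1. $\emptyset,S_a\in\mathcal F_a$;
2. $\mathrm{Step}_a^{\mathcal V}\big(\bigcup_{b\ne a}X_b\big)\in\mathcal F_a$ for both operators $\mathcal V$ and every choice of one set $X_b\in\mathcal F_b$ for each $b\ne a$;
3. $\mathcal F_a$ contains the union and the intersection of each of its nonempty chains under inclusion.

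Write $s\sim_{\mathcal F}t$ if $s$ and $t$ belong to the same members of $\mathcal F$.

Condition 3 holds automatically for finite families. By condition 1, the relation $\sim_{\mathcal F}$ preserves labels.

**Proposition 3.** *Let $\mathcal R$ be a robust stutter bisimulation, and let $\mathcal F_a$ consist of its superblocks contained in $S_a$. Then $\mathcal F$ is a cover and ${\sim_{\mathcal F}}=\mathcal R$.*

**Theorem 4.** *Let $\mathcal F$ be a cover, finite or not, and let $\Phi$ be an $\omega$-regular specification. Then $\mathcal{EC}(\Phi)\cap S_a\in\mathcal F_a$ for all $a\in\Lambda$. In particular, $s\sim_{\mathcal F}t$ implies $s\equiv t$.*

The main theorem of Krook et al., ${\approx}\subseteq{\equiv}$, is the special case given by Proposition 3.

## 5 Quotient transition system

States related by $\sim_{\mathcal F}$ may differ in the superblocks they can reach. The quotient grants a class every step available to *at least one* of its members.

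**Definition 3.** Let $\mathcal F$ be a finite cover. The *quotient* $G/\mathcal F$ has the classes $[s]$ of $\sim_{\mathcal F}$ as states, with the inherited labels. Its initial states are the classes that meet $S^\circ$. Its inputs are the pairs $(\mathcal V,T)$ with $T$ a superblock. Such an input is enabled at a class $P\subseteq S_a$ exactly when
$$T\cap S_a=\emptyset\quad\text{and}\quad P\cap\mathrm{Step}_a^{\mathcal V}(T)\ne\emptyset.$$
Its successors are then the classes contained in $T$, together with $P$ itself if $\mathcal V=\mathcal W$.

The quotient is deadlock-free because $(\mathcal W,S\setminus S_a)$ is enabled at every class in $S_a$. A given concrete state may be unable to imitate an abstract step. Nevertheless, the additional steps make no new specification enforceable.

**Theorem 5.** *Let $\mathcal F$ be a finite cover. For every state $s$ and every specification $\Phi$,*
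$$s\in\mathcal{EC}_G(\Phi)\iff[s]\in\mathcal{EC}_{G/\mathcal F}(\Phi).$$

Here $\Phi$ need not be regular or even Borel, and $G$ may branch infinitely.

## 6 Computing the least cover

**Algorithm 1.**

1. Set $\mathcal F_a\leftarrow\{\emptyset,S_a\}$ for all $a\in\Lambda$.
2. For all $a$, both operators $\mathcal V$, and all choices $X_b\in\mathcal F_b$ available at the start of this round, add $\mathrm{Step}_a^{\mathcal V}\big(\bigcup_{b\ne a}X_b\big)$ to $\mathcal F_a$.
3. If a new set was added, return to step 2. Otherwise output $\mathcal F$.

Evaluating Step and comparing two sets count as single operations. On infinite systems, their implementation is a separate matter, as it is for the splitter tests of Krook et al. Let $\mathcal F^*$ denote the family of all sets generated, whether or not the algorithm terminates.

**Theorem 6.** *The following are equivalent:*

- *(a) $G$ has a finite exact abstraction;*
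- *(b) $\equiv$ has finitely many classes;*
- *(c) Algorithm 1 terminates.*

*In this case $\mathcal F^*$ is a finite cover, ${\sim_{\mathcal F^*}}={\equiv}$, and $G/\mathcal F^*$ is an exact abstraction with the least possible number of states.*

Since ${\approx}\subseteq{\equiv}$, Algorithm 1 terminates whenever the algorithm of Krook et al. does, and it never produces more abstract states. Both algorithms may examine exponentially many targets. The next result shows what can be expected from a better implementation.

**Proposition 7.** *Consider explicitly given finite transition systems.*

1. *Algorithm 1 runs in time $2^{O(|S|)}\mathrm{poly}(|G|)$, and deciding $s\equiv t$ is EXPTIME-complete.*
2. *Every relation that lies between $\approx$ and $\equiv$ on all such systems is coNP-hard to decide. Deciding $s\approx t$ is coNP-complete.*

The first part parallels the EXPTIME-completeness of alternating trace containment (Alur et al., 1998). The second rules out a polynomial-time algorithm for robust stutter bisimilarity unless P = NP.

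## 7 Constructing a concrete controller

An abstract controller is first reduced to its behaviour at label changes.

**Definition 4.** A *plan* from $s$ consists of a set $H\subseteq S^+$ and an operator $\mathcal V_h\in\{\mathcal U,\mathcal W\}$ for each $h\in H$, with the following properties.

- $H$ is nonempty and closed under nonempty prefixes, and all its members start with $s$.
- Consecutive states in a member of $H$ have different labels.
- If $h\in H$ ends in $x\in S_a$, then $x\in\mathrm{Step}_a^{\mathcal V_h}(T_h)$, where $T_h=\{t\mid ht\in H\}$.

The *outcomes* of the plan are the words $L(\pi)$ for infinite branches $\pi$ of $H$, and the words $L(h)a^\omega$ where $\mathcal V_h=\mathcal W$ and $a$ is the last letter of $L(h)$.

**Lemma 8.** *In any transition system, a specification $\Phi$ can be enforced from $s$ if and only if some plan from $s$ has all its outcomes in $\Phi$.*

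Now let $\mathcal F$ be a finite cover, and let $H$ be a plan of $G/\mathcal F$ from $[s]$. Since abstract steps cannot always be imitated, the construction keeps only the labels of the plan.

Let $Z=\{L(h)\mid h\in H\}$. For $z\in Z$, put $\mathcal V_z=\mathcal W$ if $\mathcal V_h=\mathcal W$ for some $h$ with $L(h)=z$, and put $\mathcal V_z=\mathcal U$ otherwise. With $a$ the last letter of $z$, define
$$X_z^0=S_a,\qquad X_z^{k+1}=\mathrm{Step}_a^{\mathcal V_z}\Big(\bigcup_{b:\,zb\in Z}X_{zb}^k\Big).\tag{2}$$
These sets belong to $\mathcal F_a$ and decrease with $k$. As $\mathcal F_a$ is finite, they are eventually equal to some set $X_z$. The union in (2) is finite, so
$$X_z=\mathrm{Step}_a^{\mathcal V_z}(T_z),\qquad\text{where } T_z=\bigcup_{b:\,zb\in Z}X_{zb}.\tag{3}$$

**Definition 5.** The *concrete controller* records the word $z$ of labels seen so far, with repetitions collapsed. If $z\in Z$ ends in $a$, it applies the positional controller of Proposition 1 for $S_a\,\mathcal V_z\,T_z$. If $z\notin Z$, it allows all inputs.

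**Proposition 9.** *For every path $\pi$ from $s$ permitted by the concrete controller, $L(\pi)$ is stutter equivalent to an outcome of $H$.*

## 8 Control systems with finite abstractions

Consider the system on $\mathbb R^d$ given by
$$x_i^+=f_i(x_i)+u_i+w_i,\qquad u_i\in[u_i^-,u_i^+],\quad w_i\in[w_i^-,w_i^+],\tag{4}$$
where $u$ is the input and $w$ is the disturbance. A *box* is a product of intervals, which need not be closed or bounded.

**Theorem 10.** *In (4), let every $f_i\colon\mathbb R\to\mathbb R$ be nondecreasing, and let each atomic proposition hold on a finite union of boxes. Algorithm 1 terminates, and hence a finite exact abstraction exists, in each of the following cases.*

- *(a) $d=1$ and $w_1^-<w_1^+$.*
- *(b) The $f_i$ are continuous, and the propositions hold only inside a compact box $\prod_iK_i$ such that*
$$f_i(x)+u_i^-+w_i^+<x<f_i(x)+u_i^++w_i^-\qquad\text{for all $i$ and all }x\in K_i.$$

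Case (a) assumes neither continuity nor stability. Case (b) includes the robot dynamics $x^+=x+u+w$ of Krook et al. in any dimension, with bounded rectangular regions and obstacles as propositions. The bounds may be any real numbers for which the input can overcome the disturbance in each direction.

**Example.** Let
$$x^+=2x+u+w,\qquad u\in[-4,4],\quad w\in[-1,1],$$
with labels $1,\dots,4$ on $S_1=(-\infty,-2)$, $S_2=[-2,0)$, $S_3=[0,2)$, and $S_4=[2,\infty)$. The operator Pre acts separately on each connected component of its argument, and
$$\mathrm{Pre}([l,r))=\big[\tfrac{l-3}2,\tfrac{r+3}2\big)\quad\text{if }r-l>2.\tag{5}$$
If $r-l\le2$, the result is empty. Formula (5) extends to unbounded intervals.

*The least cover.* Algorithm 1 returns
$$\begin{aligned}\mathcal F_1&=\{\emptyset,(-3,-2),S_1\},&\mathcal F_2&=\{\emptyset,[-\tfrac12,0),S_2\},\\ \mathcal F_3&=\{\emptyset,[0,\tfrac12),S_3\},&\mathcal F_4&=\{\emptyset,[2,3),S_4\}.\end{aligned}$$
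To check this, take targets $X_b$ from these families and iterate (1).

- $\mathrm{Step}_1^{\mathcal W}$ always gives $S_1$.
- $\mathrm{Step}_1^{\mathcal U}$ gives $\bigcup_k[-3+2^{-k},-2)=(-3,-2)$ if $X_2=S_2$ and $X_3\ne\emptyset$. Otherwise it gives $\emptyset$.
- $\mathrm{Step}_2^{\mathcal W}$ gives $S_2$ if $X_1\cup X_3\neq\emptyset$.
- $\mathrm{Step}_2^{\mathcal U}$ gives $S_2$ if $X_1=S_1$, or if $X_3=S_3$ and $X_4\ne\emptyset$.
- In the remaining cases, $\mathrm{Step}_2^{\mathcal V}$ gives $[-\frac12,0)$ if $X_4=S_4$, and $\emptyset$ otherwise.

The calculations for labels 4 and 3 mirror these. The minimal exact abstraction therefore has the eight states
$$(-\infty,-3],\ (-3,-2),\ [-2,-\tfrac12),\ [-\tfrac12,0),\ [0,\tfrac12),\ [\tfrac12,2),\ [2,3),\ [3,\infty).$$

*Every robust stutter bisimulation has infinitely many classes.* Suppose that $(-\infty,p)$ is a superblock with $-2\le p<-1$, as is the case for $p=-2$. Put $p'=(p+3)/2$. By Proposition 3, the set $\mathrm{Step}_3^{\mathcal U}((-\infty,p))=[0,p')$ is a superblock. Hence $[p',\infty)$ is one, and so is
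$$\mathrm{Step}_2^{\mathcal U}([p',\infty))=\big[\tfrac{p-3}4,0\big).$$
By induction, $(-\infty,-1-4^{-k})$ is a superblock for every $k\geq0$.

*No finite abstraction is exact for full LTL.* By (5), being outside $S_1$ after exactly $k$ steps can be enforced precisely from $[-3+2^{-k},\infty)$. These sets are pairwise different. In particular, alternating bisimilarity, alternating simulation equivalence, and alternating trace equivalence all have infinitely many classes. ∎

**Remark.** Monotonicity cannot be dropped from Theorem 10(a). Replace $2x$ by $-2x$ in the example, and let $\Phi_k$ require reaching $S_2\cup S_3$ after at most $k$ label changes. While $2\le|x|<3$, the input $4\operatorname{sgn}x$ at least doubles $3-|x|$. Thus the increasing sets $\mathcal{EC}(\Phi_k)$ together cover $(-3,-2)$. For $|x|\geq2$, the disturbance $-\operatorname{sgn}x$ reverses the sign of $x$ and ensures $3-|x^+|\le2(3-|x|)$. Thus no single one of these sets contains $(-3,-2)$. There are therefore infinitely many of them, and Theorems 5 and 6 exclude a finite exact abstraction.

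## 9 Conclusions

A deadlock-free system with finitely many propositions has a finite exact abstraction precisely when its least robust stutter cover is finite. The quotient by this cover has the fewest states and supports synthesis for every stutter-invariant specification.

Exactness here concerns all states and all formulas. Smaller abstractions may exist for one formula or one initial state, and the number of abstract inputs has not been minimised. Finiteness conditions for systems with coupled coordinates remain to be found.

## References

Alur, R., Henzinger, T. A., Kupferman, O., and Vardi, M. Y. (1998). Alternating refinement relations. *CONCUR*, LNCS 1466, 163–178.

Baier, C. and Katoen, J.-P. (2008). *Principles of Model Checking*. MIT Press.

Behrmann, G., Bouyer, P., Larsen, K. G., and Pelánek, R. (2006). Lower and upper bounds in zone-based abstractions of timed automata. *Int. J. Softw. Tools Technol. Transf.*, 8(3), 204–215.

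de Alfaro, L., Henzinger, T. A., and Majumdar, R. (2001). Symbolic algorithms for infinite-state games. *CONCUR*, LNCS 2154, 536–550.

Emerson, E. A. and Jutla, C. S. (1991). Tree automata, mu-calculus and determinacy. *FOCS*, 368–377.

Gleizer, G. de A., Madnani, K., and Mazo Jr., M. (2022). A simpler alternative: Minimizing transition systems modulo alternating simulation equivalence. arXiv:2203.01672.

Krook, J., Malik, R., Mohajerani, S., and Fabian, M. (2022). Robust stutter bisimulation for abstraction and controller synthesis with disturbance: Proofs. arXiv:2205.13959. Journal version: *Automatica*, 160, 111394 (2024).

Majumdar, R., Ozay, N., and Schmuck, A.-K. (2020). On abstraction-based controller design with output feedback. *HSCC*. arXiv:2002.02687.

Mohajerani, S., Malik, R., Wintenberg, A., Lafortune, S., and Ozay, N. (2021). Divergent stutter bisimulation abstraction for controller synthesis with linear temporal logic specifications. *Automatica*, 130, 109723.

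Saoud, A., Makdesi, A., Maghenem, M., Girard, A., and Arcak, M. (2026). Complete abstractions of monotone control systems: From model-based to data-driven systems. arXiv:2608.06689.

Seidl, H. (1990). Deciding equivalence of finite tree automata. *SIAM J. Comput.*, 19(3), 424–437.

Thomas, W. (1997). Languages, automata, and logic. *Handbook of Formal Languages*, vol. 3, 389–455. Springer.

Wagenmaker, A. J. and Ozay, N. (2016). A bisimulation-like algorithm for abstracting control systems. *54th Allerton Conference on Communication, Control, and Computing*.

## A Plans and controllers

The extraction of a plan below adapts the controller construction of Krook et al. (2022).

**Proof of Lemma 8.** Suppose that a plan from $s$ has all its outcomes in $\Phi$. Let a controller record the sequence $h$ consisting of the first state and the states at which a new label was entered. While $h\in H$ ends in $S_a$, it applies a positional controller for $S_a\,\mathcal V_h\,T_h$. Along every permitted path from $s$, the record stays in $H$. If the record is eventually constant, then $\mathcal V_h=\mathcal W$. Otherwise it follows an infinite branch. In both cases the label sequence is stutter equivalent to an outcome, so $\Phi$ is enforced.

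Conversely, let $C$ enforce $\Phi$ from $s$. Construct $H$ recursively, together with permitted sequences $\rho_h$ that end in the last state of $h$, starting with $\rho_s=s$. Suppose that $h$ ends in $x\in S_a$.

- Let $T_h$ consist of the states $t\notin S_a$ such that $\rho_h\tau t$ is permitted for some $\tau\in S_a^*$. For each such $t$, fix one such $\tau$, add $ht$ to $H$, and put $\rho_{ht}=\rho_h\tau t$.
- Let $\mathcal V_h=\mathcal W$ if some path in $\rho_hS_a^\omega$ is permitted, and $\mathcal V_h=\mathcal U$ otherwise.

The controller $x\tau\mapsto C(\rho_h\tau)$ shows that $x\in\mathrm{Step}_a^{\mathcal V_h}(T_h)$, so this is a plan. An outcome $L(h)a^\omega$ is stutter equivalent to the label sequence of a permitted path, by the choice of $\mathcal V_h$. Along an infinite branch, the sequences $\rho_h$ extend one another to a permitted path whose labels are stutter equivalent to those of the branch. Hence all outcomes lie in $\Phi$. ∎

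## B Robust stutter covers

**Proof of Proposition 3.** Only condition 2 needs proof. Let $T\subseteq S\setminus S_a$ be a superblock and $X=\mathrm{Step}_a^{\mathcal V}(T)$. It must be shown that $X$ is a superblock.

For $\mathcal V=\mathcal U$, let $X'$ be the union of the classes contained in $X$. Suppose that $s\in S_a\cap\mathrm{Pre}(X'\cup T)$ and $s\notin X'$. The class $P$ of $s$ is disjoint from $X'\cup T$. The formula $P\,\mathcal U\,(X'\cup T)$ can be enforced from $s$, and therefore from all of $P$. Continuing with a controller for $S_a\,\mathcal U\,T$ shows $P\subseteq X$, contradicting $s\notin X'$. Thus (1) maps $X'$ to a subset of itself, and its least fixpoint $X$ equals $X'$.

For $\mathcal V=\mathcal W$, let $X''$ be the union of the classes that meet $X$. Take such a class $P$ and a state $s\in P\cap X$. A controller enforcing $S_a\,\mathcal W\,T$ from $s$ keeps the state in $X$ until $T$ is entered. It therefore enforces $P\,\mathcal W\,((X''\cup T)\setminus P)$. This formula can then be enforced from all of $P$, which gives $P\subseteq\mathrm{Pre}(X''\cup T)$. Thus (1) maps $X''$ to a superset of itself, and its greatest fixpoint $X$ equals $X''$. ∎

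The next proof uses the fixpoint evaluation of parity games (Emerson and Jutla, 1991), arranged so that only the operations of Definition 2 occur.

**Proof of Theorem 4.** Take a deterministic parity automaton for $\Phi$ (Thomas, 1997), with initial state $q_0$ and transition function $\Delta$, restricted to the letters in $\Lambda$. It accepts if the largest priority seen infinitely often is even. By recording the last letter read, assume that no transition enters $q_0$ and that all transitions entering any other state $q$ read the same letter $a(q)$. Let $Q$ be the set of these other states. Put $\mathcal V_q=\mathcal W$ if $a(q)^\omega$ is accepted from $q$, and $\mathcal V_q=\mathcal U$ otherwise.

*The game.* Positions are pairs $(q,s)$ with $q\in Q$ and $s\in S_{a(q)}$. The controller chooses $T\subseteq S\setminus S_{a(q)}$ with $s\in\mathrm{Step}_{a(q)}^{\mathcal V_q}(T)$. The environment chooses $t\in T$, and play moves to $(\Delta(q,L(t)),t)$. A player who cannot move loses, and infinite plays are decided by the parity condition.

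The state sequences consistent with a winning strategy from $(\Delta(q_0,L(s)),s)$, with the operators $\mathcal V_q$, form a plan whose outcomes lie in $\Phi$. Conversely, take a plan with outcomes in $\Phi$. If $\mathcal V_h=\mathcal W$, then $\mathcal V_q=\mathcal W$ for the state $q$ reached on $L(h)$. So the moves $T_h$ are legal, and they form a winning strategy. By Lemma 8, $\mathcal{EC}(\Phi)\cap S_a$ is the winning set at $\Delta(q_0,a)$.

*The induction.* Let $R\subseteq Q$, and let $Y=(Y_q)_{q\in Q\setminus R}$ with $Y_q\subseteq S_{a(q)}$. Modify the game so that it stops at any position $(q,s)$ with $q\notin R$, where the controller wins if and only if $s\in Y_q$. Let $\mathrm{Win}_q(R,Y)$ be the winning set at $q$ in this game. It is shown by induction on $|R|$ that, if all $Y_q$ belong to $\mathcal F$, then so do all $\mathrm{Win}_q(R,Y)$. The case $R=Q$ proves the theorem, and the case $R=\emptyset$ is immediate.

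Choose $p\in R$ of largest priority in $R$. For $X\subseteq S_{a(p)}$, let $Y^X$ extend $Y$ by $Y_p=X$, and define
$$\Gamma(X)=\mathrm{Step}_{a(p)}^{\mathcal V_p}\Big(\bigcup_{b\ne a(p)}\mathrm{Win}_{\Delta(p,b)}(R\setminus\{p\},Y^X)\Big).$$
The map $\Gamma$ is monotone. By the induction hypothesis and condition 2, it maps $\mathcal F_{a(p)}$ into itself. Moreover, $s\in\Gamma(X)$ means that the controller has a strategy from $(p,s)$ under which every play either is won without returning to $p$, or first returns to $p$ with its system state in $X$.

Let $X^*=\mathrm{Win}_p(R,Y)$. Removing a finite prefix of a play does not change its winner. Hence
$$\Gamma(X^*)=X^*,\qquad\mathrm{Win}_q(R,Y)=\mathrm{Win}_q(R\setminus\{p\},Y^{X^*})\quad\text{for all }q.\tag{6}$$
Let $X$ be any fixpoint of $\Gamma$.

- Suppose that the priority of $p$ is even. From a state in $X$, the controller can restart a strategy of the above kind at every return to $p$. Plays with finitely many returns are won by the choice of these strategies, and the other plays are won by the choice of $p$. So $X\subseteq X^*$, and $X^*$ is the greatest fixpoint.
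- Suppose that the priority is odd and $s\in X^*\setminus X$. Fix a winning strategy from $(p,s)$. As $s\notin\Gamma(X)$, some play of this strategy returns to $p$ outside $X$. The rest of the strategy is winning from there, so the argument can be repeated. This produces a play with infinitely many returns, which is lost, a contradiction. So $X^*\subseteq X$, and $X^*$ is the least fixpoint.

In either case, $X^*$ is reached by transfinite iteration of $\Gamma$ from $S_{a(p)}$ or from $\emptyset$. Conditions 1 and 3 give $X^*\in\mathcal F_{a(p)}$. Now (6) and the induction hypothesis complete the proof. ∎

## C Quotient and concrete controller

In this appendix, $\mathcal F$ is a finite cover, and sets of classes are identified with superblocks. The step operator of $G/\mathcal F$ is written $\widetilde{\mathrm{Step}}$.

**Lemma C.1.** *For a class $P\subseteq S_a$ and a superblock $T\subseteq S\setminus S_a$,*
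$$P\in\widetilde{\mathrm{Step}}{}_a^{\mathcal V}(T)\iff P\cap\mathrm{Step}_a^{\mathcal V}(T)\neq\emptyset.$$

**Proof.** If the right-hand side holds, the abstract controller can always apply $(\mathcal V,T)$ at $P$.

Conversely, take an abstract controller that witnesses the left-hand side. Every enabled input $(\mathcal V',T')$ that it allows after a permitted history $P^k$ satisfies $T'\subseteq T$. If $\mathcal V=\mathcal W$, take any such input for $k=1$. If $\mathcal V=\mathcal U$, then $P^\omega$ is not permitted. Take such an input for the largest permitted $k$. It has no self-loop, so $\mathcal V'=\mathcal U$. In both cases, $P$ meets $\mathrm{Step}_a^{\mathcal V'}(T')\subseteq\mathrm{Step}_a^{\mathcal V}(T)$. ∎

**Proof of Proposition 9.** First it is shown by induction on $k$ that, for every $h\in H$, the last class $P$ of $h$ is contained in $X_z^k$, where $z=L(h)$. This is clear for $k=0$. By Lemma C.1, $P$ meets $\mathrm{Step}_a^{\mathcal V_h}(T_h)$. The induction hypothesis gives $T_h\subseteq\bigcup_{b:\,zb\in Z}X_{zb}^k$, and $\mathcal V_h=\mathcal W$ implies $\mathcal V_z=\mathcal W$. Hence $P$ meets $X_z^{k+1}$. This set belongs to $\mathcal F$ and is therefore a union of classes, so it contains $P$.

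In particular, $s\in X_{L(s)}$. Let $\pi$ be a permitted path from $s$. By (3) and induction, after each label change the recorded word $z$ lies in $Z$ and the new state lies in $X_z$.

If the recorded word is eventually equal to some $z$, then $\mathcal V_z=\mathcal W$. So some $h\in H$ has $L(h)=z$ and $\mathcal V_h=\mathcal W$, which gives the required outcome.

Otherwise the recorded words converge to an infinite word $y$ whose nonempty prefixes all lie in $Z$. The members of $H$ labelled by prefixes of $y$ form an infinite tree. This tree is finitely branching because the quotient is finite. By König's lemma it has an infinite branch, so $y$ is an outcome. ∎

**Proof of Theorem 5.** The implication from right to left follows from Lemma 8, applied to the quotient, and Proposition 9.

For the other direction, take a plan of $G$ from $s$ with outcomes in $\Phi$. Starting at the root, keep at each node exactly one child from each class that contains a child. Replacing states by their classes is injective on the remaining tree. Give each image node the operator of its preimage. The children of the image of $h$ are exactly the classes meeting $T_h$. By monotonicity and Lemma C.1, the image is therefore a plan of $G/\mathcal F$ from $[s]$. Each of its nodes and infinite branches lifts to the original plan, so its outcomes lie in $\Phi$. Lemma 8 gives $[s]\in\mathcal{EC}_{G/\mathcal F}(\Phi)$. ∎

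## D Correctness and cost of the algorithm

Let $\chi_a$ be the conjunction of literals that describes the label $a$.

**Lemma D.1.** *Every $X\in\mathcal F_a^*$ equals $\mathcal{EC}(\varphi_X)$ for some $\mathrm{LTL}_{\setminus\circ}$ formula $\varphi_X$ that implies $\chi_a$.*

**Proof.** For $\emptyset$ and $S_a$, take $\neg\top$ and $\chi_a$. For $X=\mathrm{Step}_a^{\mathcal V}(\bigcup_{b\ne a}X_b)$, with formulas for the $X_b$ already constructed, take
$$\varphi_X=\chi_a\wedge\Big(\chi_a\ \mathcal V\ \bigvee_{b\ne a}\varphi_{X_b}\Big).$$
A path that stays in $S_a$ forever satisfies $\varphi_X$ exactly when $\mathcal V=\mathcal W$. A path that starts in $S_a$ and first leaves it at $t\in S_b$ satisfies $\varphi_X$ exactly when its suffix from $t$ satisfies $\varphi_{X_b}$. So a controller enforcing $\varphi_X$ can only exit into the sets $\mathcal{EC}(\varphi_{X_b})=X_b$, which gives $\mathcal{EC}(\varphi_X)\subseteq X$. Conversely, from $X$ a controller can enforce $S_a\,\mathcal V\,\bigcup_{b\neq a}X_b$ and switch to a controller for $\varphi_{X_b}$ on entering $X_b$. ∎

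**Proof of Theorem 6.** In an exact abstraction, $\alpha(s)=\alpha(t)$ implies $s\equiv t$. So every exact abstraction has at least $|S/{\equiv}|$ states, and (a) implies (b).

By Lemma D.1, each member of $\mathcal F^*$ is a union of $\equiv$-classes. Hence ${\equiv}\subseteq{\sim_{\mathcal F^*}}$. Under (b) there are only finitely many such unions, which gives (c).

Under (c), the output is a finite cover, and Theorem 5 shows that $G/\mathcal F^*$ is exact. This gives (a) and ${\sim_{\mathcal F^*}}\subseteq{\equiv}$. The quotient therefore has exactly $|S/{\equiv}|$ states. ∎

**Proof of Proposition 7.** *Part 1.* There are $2^{O(|S|)}$ rounds and $2^{O(|S|)}$ evaluations of Step per round. Each evaluation takes polynomial time by (1). With Theorem 6, this proves the upper bounds.

Language equivalence of nondeterministic automata on finite ranked trees is EXPTIME-hard (Seidl, 1990). Write two such automata top-down on disjoint state sets, with rules $q\to f(q_1,\dots,q_k)$ and single initial states $p$ and $p'$. Emptiness is decidable in polynomial time, so assume that every state accepts some tree. Construct a transition system with two kinds of states.

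- Each pair $(q,i)$, with $i$ between $0$ and the largest arity, is a state labelled $i$. For each rule with left-hand side $q$, it has an input leading only to that rule.
- Each rule $q\to f(q_1,\dots,q_k)$ is a state labelled $f$. It has one input, with successors $(q_1,1),\dots,(q_k,k)$ if $k\ge1$ and a self-loop if $k=0$.

For a state $s$, let $\mathrm{Tr}(s)\neq\emptyset$ be the set of trees accepted from the corresponding automaton state, or by a run beginning with the corresponding rule. It suffices to show that $(p,0)\equiv(p',0)$ if and only if $\mathrm{Tr}(p,0)=\mathrm{Tr}(p',0)$.

For a finite tree $\tau$, let $\Phi_\tau$ be the stutter closure of the words $0f_0i_1f_1\cdots i_nf_n^\omega$ that describe its root-to-leaf branches. A controller enforcing $\Phi_\tau$ must choose, at every node of $\tau$, a rule carrying that node's symbol. Such choices form an accepting run, and every accepting run provides them. Thus $\Phi_\tau$ can be enforced from $(q,0)$ exactly when $\tau\in\mathrm{Tr}(q,0)$. By Theorems 5 and 6, $(p,0)\equiv(p',0)$ implies that the two languages are equal.

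Conversely, every $X\in\mathcal F^*_a$ has the form $\{s\in S_a\mid\mathrm{Tr}(s)\cap M\ne\emptyset\}$ for some set $M$ of trees. This is clear for $\emptyset$ and $S_a$. Suppose that $X$ is obtained by a step from sets $X_b$ represented by $M_b$.

- If $a$ is an index, take $M=\bigcup_f\{\tau\in M_f\mid\tau\text{ has root }f\}$.
- If $a$ is a symbol $f$ of arity $k\geq1$, take $M=\{f(\tau_1,\dots,\tau_k)\mid\tau_i\in M_i\}$.
- If $a$ has arity $0$, then $X$ is $\emptyset$ or $S_a$.

So equal languages imply $(p,0)\sim_{\mathcal F^*}(p',0)$, and Theorem 6 applies.

*Part 2.* Take a formula in conjunctive normal form with $m\ge1$ nonempty clauses. Create one state for each variable and one for its negation, each with its own proposition and a self-loop. Add states $t,c_1,\dots,c_m$ with a common new label $a$. For each variable $x$, every state of $S_a$ has an input with successor set $\{x,\neg x\}$. For each literal $\ell$ of clause $j$, the state $c_j$ also has an input with successor set $\{\ell,c_1,\dots,c_m\}$.

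Let $T$ be a set of literals. If $T$ contains a complementary pair, both step operators give $S_a$. Otherwise (1) gives $\mathrm{Step}_a^{\mathcal U}(T)=\emptyset$ and
$$\mathrm{Step}_a^{\mathcal W}(T)=\begin{cases}\{c_1,\dots,c_m\}&\text{if $T$ meets every clause,}\\ \emptyset&\text{otherwise.}\end{cases}$$
If the formula is unsatisfiable, the label partition has no splitter, so $t\approx c_1$. If it is satisfiable, let $T$ consist of the literals true in a satisfying assignment. Then $\chi_a\,\mathcal W\,\bigvee_{\ell\in T}\ell$ can be enforced from $c_1$ but not from $t$, so $t\not\equiv c_1$. This proves coNP-hardness for every intermediate relation.

By Proposition 2, two states are not related by $\approx$ exactly when some sequence of fewer than $|S|$ splits, starting from the label partition, leaves them in different classes. Such a sequence can be checked in polynomial time by Proposition 1. Hence deciding $\approx$ is in coNP. ∎

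## E Finiteness for control systems

The proof keeps lower and upper interval bounds apart, an idea familiar from abstractions of timed automata (Behrmann et al., 2006).

### E.1 Rays and saturated sets

Fix a coordinate and omit its index. An *upper ray* is an upward closed subset of $\mathbb R$, and a *lower ray* is a downward closed one. A ray is *proper* if it is neither $\emptyset$ nor $\mathbb R$. Rays of the same kind are totally ordered by inclusion. For an upper ray $A$ and a lower ray $B$, put
$$g(A)=\{x\mid f(x)+u^++w^-\in A\},\qquad\bar g(B)=\{x\mid f(x)+u^-+w^+\in B\}.$$
Since $f$ is nondecreasing, these are rays of the same kinds. Both maps are monotone and fix $\emptyset$ and $\mathbb R$.

Call an interval *wide* if it contains a translate of $[w^-,w^+]$. If $A\cap B$ is wide, then in this coordinate
$$\mathrm{Pre}(A\cap B)=g(A)\cap\bar g(B).\tag{7}$$
The inclusion from left to right is immediate. For the converse, let $v_0+[w^-,w^+]\subseteq A\cap B$ and $x\in g(A)\cap\bar g(B)$. Let $v$ be the point of $f(x)+[u^-,u^+]$ nearest to $v_0$. If $v<v_0$, then $v=f(x)+u^+$, so $v+w^-\in A$. Also $v+w^+<v_0+w^+$, so $v+w^+\in B$. Hence $v+[w^-,w^+]\subseteq A\cap B$. The case $v>v_0$ is symmetric, and $v=v_0$ is trivial.

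Let $\Theta$ be the finite set of real endpoints, in this coordinate, of the nonempty boxes that define the propositions. A ray is *basic* if it is improper or has its endpoint in $\Theta$. The *orbit* of a basic upper ray $A$ is its transfinite sequence of iterates under $g$. At limit ordinals, take unions if $A\subseteq g(A)$ and intersections otherwise. Each orbit is monotone and eventually constant.

Let $\mathcal A$ be the set of rays in these finitely many orbits. It is closed under $g$. It is also closed under arbitrary unions and intersections. Indeed, within one orbit the result is the member at the least index or at the supremum of the indices involved, and a union or intersection of finitely many upper rays is one of them. Define $\mathcal B$ in the same way from the basic lower rays and $\bar g$. Let $A(x)$ and $B(x)$ be the least members of $\mathcal A$ and $\mathcal B$ that contain $x$.

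Restoring the indices, call $Y\subseteq\mathbb R^d$ *saturated* if for each $x\in Y$ it contains the box
$$N(x)=\prod_i\big(A_i(x_i)\cap B_i(x_i)\big).$$

**Lemma E.1.** *Every member of $\mathcal F^*$ is saturated.*

**Proof.** The sets $S_a$ are saturated because all basic rays belong to $\mathcal A_i$ or $\mathcal B_i$. Arbitrary unions and intersections preserve saturation. By transfinite iteration of (1), it suffices to show that Pre does too.

Let $Y$ be saturated and $x\in\mathrm{Pre}(Y)$. Some input at $x$ has a successor box $\prod_i[l_i,r_i]\subseteq Y$. Put $J_i=A_i(l_i)\cap B_i(r_i)$. A point of $J_i$ lies in $[l_i,r_i]$, in $A_i(l_i)\cap B_i(l_i)$, or in $A_i(r_i)\cap B_i(r_i)$. So every point of $\prod_iJ_i$ lies in $N(z)$ for some $z$ in the successor box, and $\prod_iJ_i\subseteq Y$.

Each $J_i$ is wide. By (7), $\mathrm{Pre}(J_i)$ is the intersection of a member of $\mathcal A_i$ and a member of $\mathcal B_i$, and it contains $x_i$. Inputs are chosen independently in each coordinate, so
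$$N(x)\subseteq\prod_i\mathrm{Pre}(J_i)\subseteq\mathrm{Pre}(Y).\qquad∎$$

### E.2 Proof of Theorem 10(b)

By continuity, each $K_i$ can be enlarged slightly so that $\Theta_i$ lies in its interior and the inequalities still hold. By compactness, there is $\varepsilon>0$ with $f_i(x)+u_i^++w_i^-\ge x+\varepsilon$ on $K_i$.

Let $A$ be a proper basic upper ray. Then $g_i(A)$ contains a point outside $A$, so the orbit of $A$ increases. By induction, $g_i^k(A)$ contains every $x\in K_i$ with $x+k\varepsilon\in A$. In the induction step, $x+\varepsilon$ either lies in $K_i$, where the hypothesis applies, or lies above $K_i$ and hence in $A$.

Consequently, all but finitely many members of $\mathcal A_i$ contain $K_i$. By symmetry, the same holds for $\mathcal B_i$. Membership in these rays thus divides $\prod_iK_i$ into finitely many parts, and every saturated subset of this box is a union of parts. By Lemma E.1, $\mathcal F_a^*$ is finite for every nonempty label $a$. The sets for the empty label, apart from the two initial ones, are obtained by one step from sets with nonempty labels. So there are finitely many of these as well. ∎

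### E.3 Proof of Theorem 10(a)

Let $\eta=w^+-w^->0$. The *cells* are the points of $\Theta$ and the components of $\mathbb R\setminus\Theta$. There are finitely many cells, and the label is constant on each.

For a nonempty interval $J$, let $J^\uparrow$ and $J^\downarrow$ be the least upper and lower rays containing it. The *lower edges* of a set are the proper rays $J^\uparrow$ for its connected components $J$. For a component $J$ of a saturated set,
$$J^\uparrow=\bigcup_{z\in J}A(z)\in\mathcal A.$$

*Step 1: special rays.* Call $A\in\mathcal A$ *special* if $A$ and $g(A)$ are proper and at least one of the following holds:

1. $g(A)=A$;
2. the endpoints of $A$ and $g(A)$ lie in different cells;
3. these endpoints are at least $\eta$ apart.

Since an orbit is monotone, it contains at most one ray of the first type and finitely many of the second. If it contains infinitely many of the third type, the endpoints of the first $\omega$ of them tend to $+\infty$ or $-\infty$, and no proper ray comes after all of them. The endpoints of their images under $g$ and $g^2$ tend to the same limit.

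Let $D$ consist of $\Theta$ and the endpoints of the proper rays $g(A)$ and $g^2(A)$ with $A$ special. It follows that $D$ has finitely many points in every bounded interval.

*Step 2: lower edges have their endpoints in $D$.* This is clear for the initial sets. Let $X=\mathrm{Step}_a^{\mathcal V}(T)$ be generated by the algorithm, and let $Y=X\cup T$, which is saturated by Lemma E.1. By (1) and (7), $X$ is the union of the intervals
$$I\cap g(J^\uparrow)\cap\bar g(J^\downarrow),$$
where $I$ ranges over the cells in $S_a$ and $J$ over the wide components of $Y$.

A bounded set meets only finitely many of these intervals. This is because its successors form a bounded set, and the wide components are disjoint and have length at least $\eta$. Each lower edge of $X$ is therefore the upper ray generated by one of these intervals, which is $I^\uparrow$ or $g(J^\uparrow)$. Hence:

(∗) *Every non-basic lower edge of $X$ equals $g(J^\uparrow)$ for some wide component $J$ of $Y$.*

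Let $E$ be a non-basic lower edge of $X$. Its endpoint lies in an open cell $I\subseteq S_a$. By (∗), write $E=g(E_1)$ with $E_1=J_1^\uparrow\in\mathcal A$. The ray $E_1$ is proper because $E$ is. If its endpoint lies outside $I$, then $E_1$ is special, and the endpoint of $E$ is in $D$.

Otherwise $E_1$ is also a non-basic lower edge of $X$, because $X\subseteq Y$ and $X\cap I=Y\cap I$. By (∗) again, $E_1=g(E_2)$ with $E_2=J_2^\uparrow\in\mathcal A$ proper. If $J_1=J_2$, then $g(E_2)=E_2$. If not, $J_1$ and $J_2$ are disjoint wide intervals, so their left endpoints are at least $\eta$ apart. In both cases $E_2$ is special, and the endpoint of $E=g^2(E_2)$ is in $D$.

Reflection in the origin gives the same conclusion for right endpoints, with another set that is finite in every bounded interval. Therefore, for each compact interval $K$, there are only finitely many sets $X\cap K$ with $X$ a member of $\mathcal F^*$.

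*Step 3: the unbounded parts.* Choose $K=[-r,r]$ with $\Theta\subseteq(-r,r)$ and
$$r\ge|f(0)|+\max(|u^-|,|u^+|)+\max(|w^-|,|w^+|).$$
As $f$ is nondecreasing, no transition leads from one component of $\mathbb R\setminus K$ to the other. Let $O$ be either component, and let $X$ and $Y$ be as in Step 2. The label is constant on $O$. If it is not $a$, then $X\cap O=\emptyset$. If it is $a$, then
$$X\cap O=O\cap\mathcal{EC}\big(O\ \mathcal V\ (Y\cap K)\big).$$
To see this, note that a controller for $S_a\,\mathcal V\,T$ keeps the state in $X$ until it enters $T$. A path from $O$ can leave $O$ only by entering $K$, and it must do so if $\mathcal V=\mathcal U$. This gives one inclusion. For the other, on reaching $Y\cap K$ the path either has entered $T$ or can continue with a controller for $S_a\,\mathcal V\,T$.

Also $X\cap K=Y\cap K\cap S_a$. So $X$ is determined by $a$, $\mathcal V$, and $Y\cap K$. Since $Y$ is a finite union of members of $\mathcal F^*$, Step 2 leaves finitely many possibilities for $Y\cap K$. Hence $\mathcal F^*$ is finite, and Algorithm 1 terminates. ∎
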